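# On the Phase Transition of Neural Networks for Sparse Inverse Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Basis pursuit needs on the order of $k\log(N_x/k)$ measurements to recover all $k$-sparse vectors in $\mathbb R^{N_x}$, although $2k$ measurements determine them. It has been suggested that neural networks escape this phase transition. We show that shallow ReLU networks of polynomial size have a phase transition too, even when the measurement operator is learned. For every real operator, bounded depth and polynomial width require $k(\log N_x/\log k)^{\Omega(1)}$ measurements, provided $N_x\le\exp(k^c)$. For almost every operator with any given zero pattern, the transition coincides with that of basis pursuit up to a doubly logarithmic factor. Below it, the depth times the logarithm of the width is at least $k$. Above it, suitable patterns need only nearly logarithmic depth. The bound for all operators rests on a new theorem about zero submatrices of sparse low-rank real matrices.**

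## I. Introduction

In a sparse inverse problem one observes

$$\mathbf y=\mathbf A\mathbf x+\mathbf e, \tag{1}$$

where $\mathbf A\in\mathbb R^{N_y\times N_x}$ is known, $\mathbf e$ is noise, and the unknown $\mathbf x$ has at most $k$ nonzero entries. Without noise, $2k$ generic measurements determine $\mathbf x$. Basis pursuit and its noise-aware version, BPDN, need more. Whatever the operator, they cannot recover all sparse vectors unless $N_y$ is at least of order $k\log(N_x/k)$ [2], [3].

Amjad, Sokolić and Rodrigues [1] argued that a trained network may reach an error governed by the noise alone, even where the guarantees for BPDN have ended. Experiments in which $\mathbf A$ is learned together with the decoder encourage this view [4], [5]. However, the analysis in [1] assumes a network large enough to fit the data, and does not say how large that is.

Later work does not answer this. Bamberger, Heckel and Krahmer [6] showed that one hidden layer cannot recover sparse vectors at all scales, and that two can do so approximately, with unspecified width. Unrolled thresholding networks converge geometrically for incoherent operators [7], and the corresponding lower bound concerns that architecture only [8]. We know of no lower bound at general depth that allows both the weights and the operator to be chosen freely.

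We address two questions:

- *Is there any operator for which a small, shallow network recovers all sparse vectors from $O(k)$ measurements?*
- *Where is the phase transition of such networks, compared with that of BPDN?*

For networks of depth $d$ and width $n$, we prove the following.

(i) For **every** real operator with $N_y\le k\lambda^c$, where $\lambda=\log N_x/\log k$, recovery requires $n\ge N_x^{\lambda^c/d}$. This holds for $k^C\le N_x\le\exp(k^c)$, and answers the first question negatively (Theorem 3).

(ii) For every zero pattern and almost every choice of the other entries, recovery requires $n\ge e^{k/d}$ as long as $N_y\le ck\log(N_x/k)/\log\log(N_x/k)$ and $Ck\le N_x\le e^k$. For random entries we give an explicit error floor (Theorem 4).

(iii) With $O(k\log(N_x/k))$ measurements, a known decoder yields networks of nearly linear width and nearly logarithmic depth. So the range in (ii) is optimal up to the doubly logarithmic factor (Proposition 1).

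The main difficulty lies in (i), which leads to a problem of Lovett [9]. He conjectured that a real matrix of rank $r$, with a fraction $Q/r$ of nonzero entries, has a zero submatrix of relative size $\exp(-O(\sqrt Q))$. Bounds of this form are known under sign and magnitude restrictions on the entries [11]. For arbitrary real entries, the bounds known to us have exponent at least linear in $Q$; see [10]. We cannot restrict the entries, since ours are products of arbitrary weights. Theorem 2 gives the exponent $O(Q^{1-c}\log^c r)$ for all real matrices when $C\log r\le Q\le r^{1/32}$.

Section II fixes the model. Section III treats arbitrary operators. Section IV treats generic operators and makes the comparison with BPDN. Section V concludes.

## II. Setup

As in [1], the signal set is

$$\mathcal X=\{\mathbf x\in\mathbb R^{N_x}:\|\mathbf x\|_0\le k,\ \|\mathbf x\|_2\le1\}.$$

We assume $k\ge4$. Logarithms are natural unless marked, and $c,C$ are positive absolute constants that may differ between statements. The columns of $\mathbf A$ are $\mathbf a_i$.

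A *$(d,n)$-network* $\Xi:\mathbb R^{N_y}\to\mathbb R^{N_x}$ has $d$ hidden layers of at most $n$ ReLU units each, followed by an affine output. Weights and biases are arbitrary reals, and all skip connections are allowed. We always take the width bound to satisfy $n\ge N_x$.

The *state* of a unit records whether its input is positive. Once the states in the first $t$ layers are fixed, the inputs of the next layer are affine in $\mathbf y$. Our lower bounds use no other property of the network.

Define

$$\mathcal E(\Xi)=\sup_{\mathbf x\in\mathcal X}\|\Xi(\mathbf A\mathbf x)-\mathbf x\|_2 .$$

We call $\Xi$ *noise-limited* if there is a finite $C_\Xi$ with

$$\|\Xi(\mathbf A\mathbf x+\mathbf e)-\mathbf x\|_2\le C_\Xi\|\mathbf e\|_2\quad\text{for all }\mathbf x\in\mathcal X\text{ and all }\mathbf e.$$

Networks are Lipschitz, so this is equivalent to $\mathcal E(\Xi)=0$. By continuity, it is also equivalent to zero expected loss on noiseless data, under any distribution whose support is $\mathcal X$.

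Noise-limited networks exist whenever every $2k$ columns of $\mathbf A$ are independent. Let $\mathbf z_S(\mathbf y)$ be the least squares solution supported on $S$, and put

$$\Xi(\mathbf y)_i=\max_{|S|=k}\big[\mathbf z_S(\mathbf y)_i-K\|\mathbf y-\mathbf A\mathbf z_S(\mathbf y)\|_1\big].$$

For large $K$ and $\mathbf y=\mathbf A\mathbf x$, every term is at most $x_i$, with equality when $S$ contains the support. So $2k$ measurements suffice if size is no concern.

We use two classical results.

*Grothendieck's inequality* (see [12]). If $|\sum M_{ij}s_it_j|\le\beta$ for all signs $s_i,t_j$, then $|\sum M_{ij}\langle\phi_i,\psi_j\rangle|\le2\beta$ for all vectors $\phi_i,\psi_j$ in the unit ball of a real Hilbert space.

*Radial isotropic position* [13], [14]. Let $\nu$ be a finitely supported probability measure on $\mathbb R^r\setminus\{0\}$. Suppose that $\nu(V)<\dim V/r$ for every proper nonzero subspace $V$. Then, after an invertible linear map and normalization of each vector to unit length, $\mathbb E\,\mathbf u\mathbf u^\top=\mathbf I/r$.

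## III. Depth Lower Bounds: General Case

A *test* is a vector $\mathbf v=\mathbf A^\top\mathbf w$. Locally, each unit of a network compares some $\langle\mathbf v,\mathbf x\rangle$ with a threshold. The next definition describes a few coordinates that disturb every sparse test.

**Definition 1** (*Screen*)**.** Let $1/N_x\le\theta<1$ and $0<\kappa\le1$. A pair of column sets $B\subseteq T$ is a $(\theta,\kappa)$-screen if $|B|\le k/2$, $|T|\ge2N_y$, and every test satisfies one of the following:

- $\|\mathbf v_B\|_\infty\ge\kappa\|\mathbf v_T\|_\infty$;
- at most $\theta|T|$ indices $i\in T$ have $|v_i|<\kappa\|\mathbf v_T\|_\infty$.

A screen lets large entries of the signal hide smaller ones, one layer at a time. Signals with geometrically separated scales appear in [15], and arguments based on linear regions in [16].

**Theorem 1.** *(Error Floor) If $\mathbf A$ has a $(\theta,\kappa)$-screen and $d\log n\le\frac k8\log\frac1\theta$, then every $(d,n)$-network satisfies*

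$$\mathcal E(\Xi)\ge\frac12\Big(\frac{\kappa}{4kn}\Big)^d .$$

*Proof:* Put $b=1+\lfloor\log n/\log(1/\theta)\rfloor$. Then $n\theta^b<1$ and $db\le k/4$. Let $\mathcal K$ be the unit $\ell_1$ ball of vectors supported on $T$, and let $\epsilon_t=(\kappa/(4kn))^t$.

We construct nested sets $\mathbf x_t+\epsilon_t\mathcal K$ on which the states of the first $t$ layers are constant. The centre $\mathbf x_t$ will be supported on $B$ and at most $tb$ other indices of $T$. Start with $\mathbf x_0=0$.

On $\mathbf x_t+\epsilon_t\mathcal K$, each input of layer $t+1$ has the form $\langle\mathbf v,\mathbf x\rangle+\beta$ for a test $\mathbf v$. Those with $\mathbf v_T=0$ are constant, and we ignore them. Add $b$ independent uniform elements of $T$ to $B$. Since $n\theta^b<1$, some resulting set $S$ has $\|\mathbf v_S\|_\infty\ge\kappa\|\mathbf v_T\|_\infty$ for all the remaining tests.

Draw $\mathbf z$ uniformly from $[-\epsilon_t/(2k),\epsilon_t/(2k)]^S$. For each remaining unit,

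$$\Pr\big[|\langle\mathbf v,\mathbf x_t+\mathbf z\rangle+\beta|\le\epsilon_{t+1}\|\mathbf v_T\|_\infty\big]\le\frac{2k\epsilon_{t+1}}{\kappa\epsilon_t}=\frac1{2n}.$$

Choose $\mathbf z$ outside all these events and put $\mathbf x_{t+1}=\mathbf x_t+\mathbf z$. The set $\mathbf x_{t+1}+\epsilon_{t+1}\mathcal K$ lies in the previous one, and no unit of layer $t+1$ changes state on it.

On the last set, $\Xi(\mathbf A\mathbf x)=\mathbf J\mathbf A\mathbf x+\mathbf c$ for fixed $\mathbf J$ and $\mathbf c$. Let $\mathbf 1_i$ be the $i$-th coordinate vector. For $i\in T$, both $\mathbf x_d\pm\epsilon_d\mathbf 1_i$ belong to $\mathcal X$. Hence $\|\mathbf J\mathbf A\mathbf 1_i-\mathbf 1_i\|_2\le\mathcal E(\Xi)/\epsilon_d$. Since $\mathbf J\mathbf A$ has rank at most $N_y$,

$$\sum_{i\in T}\|\mathbf J\mathbf A\mathbf 1_i-\mathbf 1_i\|_2^2\ge|T|-N_y\ge|T|/2 .$$

The claim follows. ∎

To find a screen for an arbitrary operator, we must control its sparse tests. Isotropic position is a standard tool for zero patterns of low-rank matrices [17], but by itself it detects only their largest entries. The next lemma overcomes this by imposing exact orthogonality repeatedly, which exposes the smaller entries.

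Let $\sigma$ be a finitely supported measure on the unit sphere of $\mathbb R^r$ with $\int\mathbf u\mathbf u^\top d\sigma=\mathbf I$. Its total mass is $r$. Write

$$S_{\mathbf a}=\{\mathbf u:\langle\mathbf u,\mathbf a\rangle\ne0\},\qquad \Delta_S=\int_S\mathbf u\mathbf u^\top d\sigma,\qquad\Delta_{\mathbf a}=\Delta_{S_{\mathbf a}} .$$

**Lemma 1.** *Let $X\ge2$ be an integer, $j=4X^2$, and $\mu$ a probability measure on a finite set $\mathcal A\subset\mathbb R^r$. Suppose that*

$$\|\Delta_{\mathbf a}\|_F\le X,\qquad \int_{S_{\mathbf a}}|\langle\mathbf u,\Delta_S\mathbf z\rangle|\,d\sigma\le X \tag{2}$$

*for every $\mathbf a\in\mathcal A$, every unit vector $\mathbf z$, and every union $S$ of at most $j$ sets $S_{\mathbf b}$ with $\mathbf b\in\mathcal A$. Then some subset of $\mathcal A$ of measure at least $(2r)^{-X^C}$ spans fewer than $j$ dimensions.*

*Proof:* Set

$$\delta=\frac1{4jX},\quad\tau=\frac{\delta^4}{16j},\quad H=\frac{X^2}{\tau^2},\quad L=\frac{2HX^2}{\tau^5},\quad D=HL .$$

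The numbers $1/\tau,H,L,D$ are integers bounded by a fixed power of $X$.

*Step 1: a common approximate range.* Fix $\mathbf a\in\mathcal A$. The matrix $\Delta_{\mathbf a}$ has at most $H$ eigenvalues $\alpha_i\ge\tau$. Let $\mathbf z_i$ be corresponding orthonormal eigenvectors, and let $I_i=\int_{S_{\mathbf a}}|\langle\mathbf u,\mathbf z_i\rangle|\,d\sigma$. Then $I_i\ge\alpha_i\ge\tau$, and (2) gives $I_i\le X/\tau$.

We use Maurey's sampling argument. Draw $\mathbf u$ from the probability measure $\pi_i=I_i^{-1}|\langle\mathbf u,\mathbf z_i\rangle|\,\sigma|_{S_{\mathbf a}}$. The vector $\operatorname{sign}\langle\mathbf u,\mathbf z_i\rangle\,(I_i/\alpha_i)\,\mathbf u$ has mean $\mathbf z_i$ and norm at most $X/\tau^2$. So the span $E$ of $L$ independent samples from each $\pi_i$ satisfies

$$\mathbb E\sum_i\operatorname{dist}(\mathbf z_i,E)^2\le\frac{HX^2}{\tau^4L}=\frac\tau2 .$$

With probability at least $1/2$ the sum is at most $\tau$. Since $\Delta_{\mathbf a}\preceq\mathbf I$, we then have

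$$\mathbf z^\top\Delta_{\mathbf a}\mathbf z\le2\tau\quad\text{for all unit }\mathbf z\perp E. \tag{3}$$

Each $\pi_i$ has density at most $r/\tau$ with respect to $\sigma/r$. Hence the span of $D$ independent samples from $\sigma/r$ satisfies (3) with probability at least $\frac12(\tau/r)^D$. This sampling does not depend on $\mathbf a$. By averaging, one subspace $E$ with $\dim E\le D$ satisfies (3) on a set $\mathcal A_0$ of measure at least $\frac12(\tau/r)^D$.

*Step 2: exact constraints.* Suppose that $\mathcal A_t\subseteq\mathcal A_0$ has positive measure and contains $j$ independent vectors. Let $V$ be their span and $S$ the union of their sets $S_{\mathbf b}$. The mean $\bar\Delta$ of $\Delta_{\mathbf a}$ over $\mathcal A_t$ has Frobenius norm at most $X$. So some unit $\mathbf v_t\in V$ has

$$\mathbf v_t^\top\bar\Delta\mathbf v_t\le X/\sqrt j=1/2 .$$

As $\langle\mathbf u,\mathbf v_t\rangle=0$ outside $S$, we have $\Delta_S\mathbf v_t=\mathbf v_t$. By (2), $\int|\langle\mathbf u,\mathbf v_t\rangle|\,d\sigma\le jX$. Also, for unit $\mathbf z\perp E$, Cauchy–Schwarz and (3) give

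$$\langle\mathbf z,\mathbf v_t\rangle^2=(\mathbf z^\top\Delta_S\mathbf v_t)^2\le\mathbf z^\top\Delta_S\mathbf z\le2j\tau. \tag{4}$$

Draw $\mathbf u$ from the probability measure $\langle\mathbf u,\mathbf v_t\rangle^2\sigma$. Independently draw $\mathbf a$ from $\mu$ conditioned on $\mathcal A_t$. Then

$$\Pr[|\langle\mathbf u,\mathbf v_t\rangle|<\delta]\le\delta jX=\tfrac14,\qquad\Pr[\langle\mathbf u,\mathbf a\rangle\ne0]=\mathbf v_t^\top\bar\Delta\mathbf v_t\le\tfrac12 .$$

So some $\mathbf u_t$ with $|\langle\mathbf u_t,\mathbf v_t\rangle|\ge\delta$ is orthogonal to at least a quarter of $\mathcal A_t$, by measure. Put $\mathcal A_{t+1}=\mathcal A_t\cap\mathbf u_t^\perp$.

*Step 3: termination.* Suppose that Step 2 produces $2D$ vectors $\mathbf v_t$. Each $\mathbf u_t$ is orthogonal to all later $\mathbf v_s$, so $\mathbf v_t$ is at distance at least $\delta$ from their span. The Gram determinant is therefore at least $\delta^{4D}$.

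The $D$ largest eigenvalues of the Gram matrix sum to at most $2D$. By (4) and $\dim E\le D$, the other $D$ sum to at most $4Dj\tau$. The arithmetic–geometric mean inequality bounds the determinant by $(8j\tau)^D=(\delta^4/2)^D$, a contradiction.

So some $\mathcal A_t$ with $t<2D$ spans fewer than $j$ dimensions. Its measure is at least $\frac12(\tau/(16r))^D$. ∎

We combine the lemma with a density decrement based on discrepancy, in the spirit of [9], [18].

**Theorem 2.** *(Zero Submatrices) Let $\nu$ and $\mu$ be finitely supported probability measures on $\mathbb R^r\setminus\{0\}$ and $\mathbb R^r$. Suppose that independent samples satisfy $\Pr[\langle\mathbf u,\mathbf a\rangle\ne0]\le Q/r$. Let $Y$ be an integer with $2\le Y\le Q\le r^{1/32}$. Then there are mutually orthogonal sets $U$ and $W$ with*

$$\nu(U)\mu(W)\ge\exp\big(-Q/Y-Y^{C_1}\log r\big),$$

*where $C_1\ge8$ is an absolute constant.*

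*Proof:* Let $Z(\mathbf u,\mathbf a)$ be the indicator of $\langle\mathbf u,\mathbf a\rangle\ne0$. Among rectangles $R=U\times W$ of positive measure, choose one minimizing

$$r\,\mathbb E[Z\mid R]+Y\log\frac1{\Pr[R]} .$$

The minimum is at most $Q$. So $\Pr[R]\ge e^{-Q/Y}$ and $p:=\mathbb E[Z\mid R]\le Q/r$. From now on, condition $\nu$ and $\mu$ on this rectangle.

By minimality, a subrectangle $R'$ of measure $\alpha$ satisfies

$$\mathbb E[(Z-p)1_{R'}]\ge-\frac Yr\,\alpha\log\frac1\alpha\ge-\frac Y{er}.$$

Its complement is a disjoint union of two rectangles, and $\mathbb E[Z-p]=0$. Hence $|\mathbb E[(Z-p)1_{R'}]|\le Y/r$. A product of two sign functions splits into four rectangles, so Grothendieck's inequality yields

$$\mathbb E_{\mathbf a}\big\|\mathbb E_{\mathbf u}[(Z-p)\phi(\mathbf u)]\big\|\le8Y/r \tag{5}$$

for every map $\phi$ into the unit ball of a Hilbert space.

Discard those $\mathbf u$ with $\mathbb E_{\mathbf a}Z>2Q/r$. At least half of the mass remains. As in [19], choose a nonzero subspace maximizing the ratio of remaining mass to dimension, and take one of least dimension $r'$. The remaining vectors in it form a set $U_0$ with $\nu(U_0)\ge r'/(2r)$.

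By the minimality of $r'$, the set $U_0$ can be put in radial isotropic position within this subspace. Project each $\mathbf a$ onto the subspace and apply the inverse transpose map. This preserves $Z$ on $U_0$. We obtain an isotropic measure $\sigma=\gamma\,\nu|_{U_0}$ on $\mathbb R^{r'}$, with $\gamma\le2r$. Taking $\phi=0$ outside $U_0$ in (5) gives

$$\mathbb E_{\mathbf a}\Big\|\int_{S_{\mathbf a}}\phi\,d\sigma\Big\|\le16Y+\frac Qr\Big\|\int\phi\,d\sigma\Big\|. \tag{6}$$

We apply (6) to two maps. The first is $\phi(\mathbf u)=\mathbf u\mathbf u^\top$, for which $\|\int\phi\,d\sigma\|_F\le\sqrt r$. For the second, put $\epsilon=Q/\sqrt r$ and let $\phi(\mathbf u)\in L^2(\sigma)$ be the function

$$\mathbf w\mapsto|\langle\mathbf u,\mathbf w\rangle|\,1\{|\langle\mathbf u,\mathbf w\rangle|\ge\epsilon\}.$$

By isotropy its norm is at most $1$, and $\int\phi\,d\sigma$ is pointwise at most $1/\epsilon$. So $\|\int\phi\,d\sigma\|\le\sqrt r/\epsilon$. For both maps, the right side of (6) is at most $17Y$.

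Write $g_{\mathbf a}=\int_{S_{\mathbf a}}\phi\,d\sigma$ for the second map. By Markov's inequality, a set $\mathcal A$ of measure at least $1/4$ satisfies

$$\|\Delta_{\mathbf a}\|_F\le68Y,\qquad\|g_{\mathbf a}\|\le68Y,\qquad\sigma(S_{\mathbf a})\le8Qr'/r .$$

Put $X=69Y$ and $j=4X^2$. For $\mathbf a$, $S$ and $\mathbf z$ as in Lemma 1,

$$\begin{aligned}\int_{S_{\mathbf a}}|\langle\mathbf u,\Delta_S\mathbf z\rangle|\,d\sigma&\le\int_S|\langle\mathbf w,\mathbf z\rangle|\,\big(g_{\mathbf a}(\mathbf w)+8Q\epsilon\big)\,d\sigma(\mathbf w)\\&\le68Y+8Q\epsilon\sqrt{8jQ}\le X .\end{aligned}$$

The last step uses $r\ge Q^{32}\ge512jQ^5$. So (2) holds.

Lemma 1 gives $W\subseteq\mathcal A$ of measure at least $\frac14(2r)^{-X^C}$, contained in the span of fewer than $j$ of its members. The set $U\subseteq U_0$ orthogonal to these members carries a fraction at least $1-8jQ/r\ge1/2$ of $U_0$. Hence $\nu(U)\ge1/(4r)$. Multiply by the factor $e^{-Q/Y}$ from the first conditioning, and absorb constants into $C_1$. ∎

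If $C\log r\le Q\le r^{1/32}$, the choice $Y=\lfloor(Q/\log r)^{1/(C_1+1)}\rfloor$ gives the exponent stated in the introduction. We can now prove the main result.

**Theorem 3.** *(Every Operator) Let $k^C\le N_x\le\exp(k^c)$ and $\lambda=\log N_x/\log k$. Let $\mathbf A$ be any real matrix with $N_y\le k\lambda^c$. If*

$$d\log n\le\lambda^c\log N_x,$$

*then the infimum of $\mathcal E(\Xi)$ over all $(d,n)$-networks is positive. In particular, none is noise-limited.*

*Proof:* Take $c=1/(8C_1)$, and take $C$ large, so that $\lambda$ is large. By adding zero rows, assume $N_y=r:=\lfloor k\lambda^c\rfloor$. Note that $k\le r\le k^2$. Put

$$q=\log N_x,\quad\rho=\frac rk,\quad\ell=\frac{2r}q,\quad h=\frac q{36\rho},\quad Y=\Big\lfloor\Big(\frac h{2\log r}\Big)^{1/C_1}\Big\rfloor,\quad Q=\frac{hY}2 .$$

Since $h/(2\log r)\ge\lambda^{1-c}/144$, we have $Y\ge\lambda^{4c}\ge2$. Also $Y\le Q\le q^2\le r^{1/32}$ and $Q/Y+Y^{C_1}\log r\le h$.

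*Choice of $T$.* Let $T$ maximize $|T|\exp(-\operatorname{rank}(\mathbf A_T)/\ell)$. Comparison with the full column set gives $|T|\ge\sqrt{N_x}\ge2r$. Restrict all tests to $T$. On the common zero set of a $j$-dimensional space of tests, the rank drops by at least $j$. So, by maximality,

$$\text{a }j\text{-dimensional space of tests vanishes on at most }e^{-j/\ell}|T|\text{ indices.} \tag{7}$$

*Covering the sparse tests.* Call a nonzero test *sparse* if it has at most $(Q/r)|T|$ nonzero entries. Choose one representative $\mathbf A^\top\mathbf w$ for each sparse support. The zero set of a test is determined by a basis of the columns in it. So there are at most $(N_x+1)^r\le e^{2rq}$ representatives.

Apply Theorem 2 to the uniform measure on any nonempty family of these vectors $\mathbf w$, and to a uniform column from $T$. It shows that a fraction at least $e^{-h}$ of the family vanishes on a common set of at least $e^{-h}|T|$ indices. By (7), these tests span at most $h\ell$ dimensions. Remove them and repeat. All representatives are thus covered by at most $3rqe^h$ spaces, each of dimension at most $h\ell$.

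*Choice of $B$.* Let $B$ consist of $b=\lfloor k/2\rfloor$ independent uniform elements of $T$. Fix one of the covering spaces, of dimension $j_0\le\min\{h\ell,r\}$. Follow its subspace that vanishes on the samples drawn so far.

By (7), when this subspace has dimension $j$, the next sample leaves it unchanged with probability at most $e^{-j/\ell}$. The time to reach dimension zero is therefore dominated by a sum of independent geometric variables $G_1,\dots,G_{j_0}$, where

$$\mathbb E\,e^{G_j/(2\ell)}=e^{1/(2\ell)}\frac{1-e^{-j/\ell}}{1-e^{-(j-1/2)/\ell}}\le e^{1/(2\ell)}\frac j{j-1/2}.$$

By Markov's inequality, some nonzero element of the space vanishes on $B$ with probability at most

$$2j_0\,e^{(j_0-b)/(2\ell)}\le2r\exp\Big(\frac h2-\frac q{12\rho}\Big).$$

The sum over all covering spaces is at most $6r^2q\,e^{-q/(24\rho)}\le6k^{5-\lambda^{1-c}/24}<1$. So we can choose $B$ on which no sparse test vanishes.

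*Conclusion.* Put $\theta=1-Q/r$. Every nonzero test that vanishes on $B$ has fewer than $\theta|T|$ zeros. Consider the larger of $\|\mathbf v_B\|_\infty$ and the $(\lfloor\theta|T|\rfloor+1)$-th smallest of the numbers $|v_i|$, $i\in T$. This is continuous and positive on the compact set of restricted tests with $\|\mathbf v_T\|_\infty=1$. Hence $(B,T)$ is a $(\theta,\kappa)$-screen for some $\kappa>0$. Finally,

$$\frac k8\log\frac1\theta\ge\frac{kQ}{8r}=\frac{qY}{576\rho^2}\ge\lambda^cq,$$

and Theorem 1 applies. ∎

To read the theorem, fix any constants $\rho$, $a$ and $d$. There is then a constant $\gamma$ such that, for $N_x=k^\gamma$ and large $k$, no operator with $\rho k$ rows has a noise-limited network of depth $d$ and width $N_x^a$. At the other end of the range, where $\log N_x$ is about $k^c$, polynomial width forces depth $k^{\Omega(1)}$. The error floor is uniform over the weights, so more training data cannot remove it.

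## IV. Depth Lower Bounds for Generic Operators

We now locate the transition almost exactly for operators with an arbitrary zero pattern and generic nonzero entries.

A *mask* $\Gamma$ is any set of positions in an $N_y\times N_x$ matrix. For a set $R$ of rows, $\Gamma(R)$ denotes the columns having a position of $\Gamma$ in some row of $R$. We assume:

- the entries outside $\Gamma$ are zero;
- the entries in $\Gamma$ are independent, lie in $[-1,1]$, and have densities bounded by some $\varphi\ge1$.

The densities may differ between entries. For example, they may be concentrated near the entries of a learned matrix. The network is chosen after $\mathbf A$ is drawn.

**Lemma 2.** *Let $N_y\le N_x$ and $M=\lceil(\varphi N_x)^{10}\rceil$. With probability at least $1-1/(\varphi N_x)$, every nonzero $\mathbf w\in\mathbb R^{N_y}$ has a nonempty set $R\subseteq\operatorname{supp}\mathbf w$ such that fewer than $10|R|$ columns $i\in\Gamma(R)$ satisfy*

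$$|\langle\mathbf w,\mathbf a_i\rangle|<M^{-1-\log_2N_y}\|\mathbf w\|_\infty .$$

*Proof:* Normalize $\|\mathbf w\|_\infty=1$ and put $R_g=\{j:|w_j|\ge M^{-g}\}$. Let $h\ge0$ be the least integer with $|R_{h+1}|\le2|R_h|$. Then $h\le\log_2N_y$. Take $R=R_h$ and $s=|R|$, so that $\sum_{g\le h+1}|R_g|\le4s$.

Round $\mathbf w$ towards zero to multiples of $M^{-h-1}$, obtaining $\mathbf w'$. In base $M$, the entries of $\mathbf w'$ have at most $4s$ nonzero digits in total. Each is specified by a row, a position and a signed value. So for given $s$ there are at most $N_x(N_x^3M)^{4s}$ pairs $(\mathbf w',h)$, and each pair determines $R$.

If $|\langle\mathbf w,\mathbf a_i\rangle|<M^{-h-1}$, then $|\langle\mathbf w',\mathbf a_i\rangle|\le2N_xM^{-h-1}$. For fixed $(\mathbf w',h)$ and $i\in\Gamma(R)$, the latter event has probability at most $4N_x\varphi/M$, because some random entry has a coefficient of size at least $M^{-h}$. These events are independent across columns. The failure probability is thus at most

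$$\sum_{s\ge1}N_x(N_x^3M)^{4s}N_x^{10s}\Big(\frac{4N_x\varphi}M\Big)^{10s}\le\sum_{s\ge1}(\varphi N_x)^{-17s}\le\frac1{\varphi N_x}. \qquad∎$$

The lemma reduces the search for a screen to a question about bipartite graphs, related to degree bounds for dispersers [20].

**Theorem 4.** *(Every Mask) Let $N_x\le e^k$, $\Lambda=\log(N_x/k)$ and $\rho=\max\{2,N_y/k\}$. Suppose that $\rho\log\rho\le c\Lambda$. For every mask, with probability at least $1-1/(\varphi N_x)$, all $(d,n)$-networks with*

$$d\log n\le\frac{c\,k\Lambda}{\rho\log\rho} \tag{8}$$

*satisfy $\mathcal E(\Xi)\ge(\varphi n)^{-Cd\log k}$.*

*Proof:* Add zero rows so that $N_y=\rho k$. Fix a small constant $c_1$, and then take $c$ much smaller. The hypotheses force $\Lambda$ to be large and $\rho\le\Lambda\le k$. Put

$$\ell=2N_y/\Lambda,\qquad s=\lfloor c_1k/\log\rho\rfloor,\qquad b=\lfloor k/4\rfloor .$$

These choices give

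$$2\le\frac{c_1\Lambda}{4\rho\log\rho}\le\frac s\ell\le\frac\Lambda4,\qquad80s\le b,\qquad\binom{N_y}s<e^{b/8}. \tag{9}$$

*Choice of $T$.* Let $r(T)$ count the rows in which $T$ has a position of the mask. Choose $T$ maximizing $|T|e^{-r(T)/\ell}$, and call its $r(T)$ rows *live*. Then $|T|\ge ke^{\Lambda/2}\ge2N_y$. By maximality, every set $R$ of live rows satisfies

$$|T\setminus\Gamma(R)|\le e^{-|R|/\ell}|T|. \tag{10}$$

*Choice of $B$.* Let $B_0$ be a uniform $b$-subset of $T$. If $R$ consists of $s$ live rows, then $\Gamma(R)$ contains at least half of $T$. Hoeffding's inequality gives $|B_0\cap\Gamma(R)|>b/4\ge20s$, except with probability $e^{-b/8}$. By (9), we can fix $B_0$ for which this holds for all such $R$.

Let $U$ be a largest set of live rows with $|U|\le2s$ and $|B_0\cap\Gamma(U)|\le10|U|$. The choice of $B_0$ forces $|U|<s$. By maximality, every set $R$ of at most $s$ live rows disjoint from $U$ satisfies

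$$|(B_0\cap\Gamma(R))\setminus\Gamma(U)|\ge10|R| .$$

For $R\subseteq U$, (10) and $\ell\le s$ give $|T\cap\Gamma(R)|\ge|R||T|/(2s)\ge10|R|$. By Hall's theorem, each row of $U$ can be assigned ten neighbours in $T$, with no column used twice. Add these columns to $B_0$ to obtain $B$. Then $|B|\le k/2$. Counting separately for $R\setminus U$ and $R\cap U$, we get

$$|B\cap\Gamma(R)|\ge10|R|\quad\text{for every set }R\text{ of at most }s\text{ live rows.} \tag{11}$$

*Conclusion.* Assume the event of Lemma 2, and put $\kappa=M^{-1-\log_2N_y}/N_y$. Let $\mathbf v=\mathbf A^\top\mathbf w$ have $\mathbf v_T\ne0$. We may set $\mathbf w$ to zero outside the live rows, since this does not change $\mathbf v_T$. Let $R$ be the set supplied by Lemma 2, and note that $\|\mathbf v_T\|_\infty\le N_y\|\mathbf w\|_\infty$.

If $|R|\le s$, then (11) gives $\|\mathbf v_B\|_\infty\ge\kappa\|\mathbf v_T\|_\infty$. Otherwise, by (10), the fraction of $i\in T$ with $|v_i|<\kappa\|\mathbf v_T\|_\infty$ is at most

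$$e^{-s/\ell}+10\rho e^{-\Lambda/2}\le2e^{-s/\ell}\le e^{-s/(2\ell)}=:\theta .$$

So $(B,T)$ is a $(\theta,\kappa)$-screen. Theorem 1, together with (9) and $N_y\le k^2$, completes the proof. ∎

**Corollary 1.** *In the range of Theorem 4, for every mask and Lebesgue-almost every operator supported on it, no network satisfying (8) is noise-limited.*

*Proof:* Take entries uniform on $[-1,1]$. Theorem 4 applies with every $\varphi\ge1$, so the exceptional set has measure zero. Rescaling $\mathbf A$ removes the bound on the entries. ∎

In particular, take any designed or learned operator in this range, and multiply its nonzero entries by independent factors that have densities. The conclusion then holds almost surely, however close the factors are to one and however the network is retrained. The right side of (8) is always at least $k$. If $N_y=O(k)$ and $N_x\ge k^{1+\Omega(1)}$, polynomial width requires depth $\Omega(k)$.

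Just above this range, shallow networks exist. The next construction uses the median update of [21] and the expansion argument of [22].

**Proposition 1.** *For $N_x\ge8k$ there is a mask with $N_y=O(k\Lambda)$ rows such that every operator with exactly this support has a noise-limited network of width $O(N_x\Lambda)$ and depth $O(\log k\,\log^2\Lambda)$.*

*Proof:* By [2, Ch. 13], there is a mask with $O(k\Lambda)$ rows and $D=O(\Lambda)$ positions per column, in which any $t\le2k$ columns meet at least $\frac{15}{16}Dt$ rows. Hence at most $Dt/8$ of their positions lie in rows that they share.

Starting from $\hat{\mathbf x}=0$, update all coordinates in parallel by

$$\hat x_i\leftarrow\hat x_i+\operatorname*{median}_{j:(j,i)\in\Gamma}\frac{(\mathbf y-\mathbf A\hat{\mathbf x})_j}{A_{ji}} .$$

Let $\mathbf y=\mathbf A\mathbf x$, and let $E$ be the support of $\mathbf x-\hat{\mathbf x}$, with $1\le|E|\le k$. Coordinate $i$ becomes exact unless at least half of its rows meet $E\setminus\{i\}$.

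Suppose that a set $F$ of $\lfloor|E|/2\rfloor+1$ coordinates fails. Then $E\cup F$ has at most $2|E|$ columns and more than $D|E|/4$ positions in shared rows, which is impossible. So the number of wrong coordinates at least halves in each update, and it is zero after $1+\lfloor\log_2k\rfloor$ updates. A sorting network computes each median with $O(\log^2D)$ ReLU layers of width $O(D)$. ∎

We finish with the corresponding statement for BPDN, whose noiseless form is basis pursuit.

**Theorem 5** ([3]; see [2, Ch. 10])**.** *Let $k$ be even. If every $k$-sparse $\mathbf x$ is the unique minimizer of $\|\mathbf z\|_1$ subject to $\mathbf A\mathbf z=\mathbf A\mathbf x$, then*

$$N_y\ge\frac{k}{2\log9}\log\frac{N_x}{2k}.$$

Gaussian operators attain this order [2]. Corollary 1 and Proposition 1 show that shallow networks, with the best mask and generic entries, need the same number of measurements up to a factor $O(\log\log(N_x/k))$.

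## V. Conclusions

Neural networks can reconstruct to the noise level beyond the phase transition of BPDN, as anticipated in [1], but they pay for it in depth or width. No real operator lets networks of bounded depth and polynomial width work with $O(k)$ measurements in all dimensions. For generic entries on any mask, the product of depth and log-width is at least $k$ until $N_y$ is within a doubly logarithmic factor of the BPDN threshold.

These results concern piecewise linear networks and recovery of the whole signal set. The exponent in Theorem 3 is small, and its error floor is not explicit. We have not shown that the full order $k\log(N_x/k)$ is necessary for every operator, nor removed the doubly logarithmic gap in Theorem 4.
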